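\documentclass[aps,notitlepage,eqsecnum]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\etr}{\varepsilon_{\mathrm{train}}}

\begin{document}

\title{Flow map learning from partial observations of generic polynomial systems:\\
a sharp delay threshold for the training error of nonlinear vector autoregressive models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
When only some variables of a dynamical system are measured, a nonlinear vector autoregressive model (NVAR, or next-generation reservoir computer) must replace the others by time delays. We determine how many delays it needs before its monomial features improve the scaling of the training error as the sampling step $h$ tends to zero. Let $m<d$ coordinates of a $d$-dimensional polynomial system of fixed degree $p\ge2$ be observed without noise, on states that are not confined to an algebraic hypersurface. For almost every such system we prove a dichotomy in the number $\Gamma$ of consecutive taps. If $m\Gamma\le 2d$, the root-mean-square training error has exact order $h^\Gamma$ for every fixed monomial degree $M$, an order that linear extrapolation already attains. If $m\Gamma>2d$, it is $\Oc(h^{\sigma M-c})$, where $\sigma=\Gamma-\lceil d/m\rceil+1/(p-1)$ and $c$ is independent of $M$. In that case, for large $M$, a suitably regularized model forecasts bounded trajectories over a horizon of order at least $M\ln(1/h)$. For a scalar signal the threshold is thus exactly Takens' number $2d+1$, formed with the dimension of the state space and not of the attractor. The obstruction below it consists of pairs of states, possibly complex, with the same observed past and different futures. For the first coordinate of the Lorenz-63 system, which is not generic, no number of taps suffices.
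\end{abstract}

\maketitle

\section{Introduction}

A nonlinear vector autoregressive model (NVAR) predicts a time series by a linear combination of monomials in its recent values. Such models are classical in system identification \cite{LB}, and have regained attention as next-generation reservoir computers (NG-RCs) \cite{Bollt,Gauthier}. Their readouts have been interpreted as time-stepping schemes \cite{Chen}, and their conditioning and stability have been examined in Refs.~\cite{Zhang,Santos}. Gross \cite{Gross} recently explained how their training error scales with the sampling step $h$. If the whole state of a polynomial system of degree $p$ is observed, a delay-free library of degree $M$ reproduces the first $\lfloor (M-1)/(p-1)\rfloor$ coefficients of the Lie series of the flow map. The exponent of the error therefore grows with $M$. With $\Gamma$ taps, on the other hand, linear extrapolation gives an error $\Oc(h^\Gamma)$ for any smooth signal, without learning the dynamics. Ref.~\cite{Gross} leaves two matters for later study: non-Markovian data, and the use of the scaling to infer the structure of an unknown system.

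A basic source of non-Markovian data is partial observation, to which NG-RCs are applied in practice \cite{Ratas}. The usual justification is embedding theory. Generically, $2d+1$ delays or derivatives of a scalar signal determine the state of a smooth $d$-dimensional system \cite{Takens,Aeyels,GK}. Here $d$ can be replaced by the dimension of the attractor \cite{SYC}, and about half as many delays suffice for almost sure reconstruction \cite{BGS}. A version for a fixed coordinate observable, with polynomial perturbations of a discrete-time system and $4d+2$ delays, is given in Ref.~\cite{NV}. Linear prediction from long delay vectors is analyzed in Ref.~\cite{KK}.

These embedding theorems give sufficient conditions for the existence of some predictor. They do not say how well a polynomial of fixed degree approximates it. On the algebraic side, finite determination results for polynomial systems go back to Sontag \cite{Sontag}, and the implicit differential equation obeyed by one coordinate is studied in Ref.~\cite{MP}. Solving this equation for its highest derivative introduces singularities, which are familiar from global vector-field reconstruction and observability analysis \cite{GL,LAM}. To our knowledge, the scaling of the training error under partial observation has not been determined.

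In the present work, we find the exact number of taps at which monomial features begin to change this scaling. The result holds for almost every polynomial vector field of any fixed degree $p\ge2$, with $m<d$ coordinates observed on noise-free, algebraically nondegenerate data. For $m\Gamma\le2d$ no monomial degree improves on the exponent of linear extrapolation. For $m\Gamma>2d$ the exponent grows at least linearly with the degree. Contrary to what embedding theory suggests, a low-dimensional attractor does not lower the threshold. The reason is that the exponent is governed by the delay map on the complex state space $\CC^d$.

\section{NVAR/NG-RC model with hidden variables}
\label{sec_model}

Fix integers $1\le m<d$ and $p\ge2$. Let $\Fc$ be the space of complex polynomial vector fields of degree at most $p$ on $\CC^d$, and let $f^{(p)}$ denote the homogeneous part of degree $p$ of $f\in\Fc$. ``Almost every $f$'' refers to Lebesgue measure on the real fields in $\Fc$. We consider
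\begin{equation}
\dot x=f(x),\qquad y=Cx=(x_1,\dots,x_m),
\end{equation}
with local flow $\Phi_t$ and Lie derivative $L=L_f=\sum_j f_j\partial_j$. An NVAR with $\Gamma\ge1$ taps and degree $M\ge1$ predicts $y(t+h)$ by $P\big(y(t),\dots,y(t-(\Gamma-1)h)\big)$, where $P:\RR^{m\Gamma}\to\RR^m$ is a polynomial of total degree at most $M$. If the underlying states have distribution $\mu_h$, its optimal root-mean-square \emph{training error} is
\begin{equation}
\etr(h)=\min_{\deg P\le M}\big\|y\circ\Phi_h-P(y,y\circ\Phi_{-h},\dots,y\circ\Phi_{-(\Gamma-1)h})\big\|_{L^2(\mu_h)}.
\label{eq_train}
\end{equation}

We always assume that the data are \emph{nondegenerate}. This means that the probability measures $\mu_h$ are supported in a fixed compact subset of $\RR^d$ and converge weakly, as $h\to0$, to a measure $\mu$ on whose support no nonzero polynomial vanishes identically. The assumption is mild. By a theorem of Jaoui \cite[Theorem~A]{Jaoui}, for $f$ outside a countable union of proper algebraic subsets of $\Fc$, the components of every nonconstant solution are algebraically independent over $\CC$. For such $f$ one may take the empirical measure of the samples along any nonconstant trajectory of fixed duration, or any compactly supported invariant measure that is not concentrated on equilibria. Our proofs do not use that theorem.

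It is convenient to pass from delays to backward differences $\nabla g=g-g\circ\Phi_{-h}$. Put
\begin{equation}
J_h=\big(h^{-k}\nabla^k y\big)_{0\le k<\Gamma},\qquad T_h=h^{-\Gamma}(\nabla^\Gamma y)\circ\Phi_h .
\end{equation}
For every closed ball $B\subset\CC^d$, these functions of $(x,h)$ are holomorphic near $B\times\{0\}$. By the Lie series, their Taylor coefficients in $h$ are polynomials in $x$. At $h=0$ they become the \emph{derivative map} and the next derivative,
\begin{equation}
J=(y,Ly,\dots,L^{\Gamma-1}y):\CC^d\to\CC^{m\Gamma},\qquad T_0=L^\Gamma y .
\end{equation}
Since $y\circ\Phi_h=\sum_{k<\Gamma}\nabla^ky+h^\Gamma T_h$, we write a model in the difference coordinates $z=(z_0,\dots,z_{\Gamma-1})$ as
\begin{equation}
P=\sum_{k<\Gamma}h^kz_k+h^\Gamma Q(z),\qquad\text{so that}\qquad
\etr=h^\Gamma\min_{\deg Q\le M}\|T_h-Q\circ J_h\|_{L^2(\mu_h)} .
\label{eq_Q}
\end{equation}
This only reparametrizes the model class. The choice $Q=0$ is the extrapolation stencil used in Ref.~\cite{Gross}, and gives $\etr=\Oc(h^\Gamma)$.

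\section{Learning partially observed dynamical systems}

All asymptotic statements refer to $h\to0^+$ with $f$, $\Gamma$, $M$ and the family $(\mu_h)$ fixed. The proofs are given in the appendices.

\subsection{Training error}

Our main result is the following dichotomy. Set
\begin{equation}
\sigma=\Gamma-\Big\lceil\frac dm\Big\rceil+\frac1{p-1}.
\end{equation}

\begin{theorem}
\label{thm_train}
For almost every $f$, all nondegenerate data and all $\Gamma,M\ge1$:
\begin{enumerate}
\item \emph{Below the threshold.} If $m\Gamma\le2d$, then $\etr\asymp h^\Gamma$.
\item \emph{Above the threshold.} If $m\Gamma>2d$, then $\etr=\Oc(h^{\sigma M-c})$, with a constant $c$ that is independent of $M$ and of the data.
\item \emph{Quadratic fields.} If $p=2$, then $\liminf_{h\to0}\etr/h^{\Gamma M}>0$.
\end{enumerate}
\end{theorem}

Above the threshold, quadratic fields have $\sigma>\Gamma/2$. Their exponent therefore grows linearly in $M$, and $\sigma$ gives the slope up to a factor of less than two. For instance, let one coordinate of a typical quadratic system in $\RR^3$ be observed. With six taps the exponent is $6$ for every $M$. With seven taps it lies between $5M-c$ and $7M$.

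The theorem also says what the scaling reveals about a typical unknown polynomial system. For a scalar signal, the largest $\Gamma$ at which the exponent does not depend on $M$ is $2d$. The exponents thus determine the number of hidden variables, even from data on a limit cycle or a short arc.

\subsection{Structure of the derivative map}

For $a,b\in\CC^d$ let $D_k(a,b)=L^ky(a)-L^ky(b)$. We call $(a,b)$ a \emph{ghost pair} for $\Gamma$ taps if, at $(a,b)$,
\begin{equation}
D_0=\dots=D_{\Gamma-1}=0,\qquad \operatorname{rank}\,\mathrm d(D_0,\dots,D_{\Gamma-1})=m\Gamma,\qquad D_\Gamma\ne0 .
\end{equation}

\begin{theorem}
\label{thm_alg}
For each $\Gamma$, the following holds for all $f$ outside a proper algebraic subset of $\Fc$.
\begin{enumerate}
\item If $m\Gamma\le2d$, there is a ghost pair.
\item If $m\Gamma>2d$, there is a polynomial map $G$, real if $f$ is real, with $G(J(x))=x$ for all $x\in\CC^d$.
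\end{enumerate}
\end{theorem}

A ghost pair persists for small $h$. It yields two states with identical observed pasts whose next observations differ by an amount of order $h^\Gamma$, and no model can predict both correctly. These states need not be real or close to the data. They nevertheless bound the training error from below, because the norm of a residual on the data controls its size on any complex ball, uniformly in $h$ (Appendix~\ref{app_lower}).

The difficulty in part~2 is that the observable and the degree are fixed. The perturbations used in transversality proofs are then unavailable, and we use a dimension count based on degenerations instead (Appendix~\ref{app_embed}). The slope $\sigma$ comes from showing that the delay map embeds complex balls whose radius is of order $h^{-1/(p-1)}$ (Appendix~\ref{app_upper}).

\subsection{Forecast horizon}

Small training error does not by itself imply accurate autonomous forecasts \cite{Gross,Zhang}. We therefore regularize in the difference coordinates. For $Q=\sum_\alpha Q_\alpha z^\alpha$ let $\|Q\|_*^2=\sum_\alpha\alpha!\,|Q_\alpha|^2$, and define the Ridge estimator
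\begin{equation}
\hat Q_h=\operatorname*{arg\,min}_{\deg Q\le M}\Big\{\|T_h-Q\circ J_h\|^2_{L^2(\mu_h)}+h^{2r}\|Q\|_*^2\Big\}.
\label{eq_ridge}
\end{equation}
It uses only the observed signal. A forecast $\hat y$ starts from $\Gamma$ exact samples and then iterates the model.

\begin{theorem}
\label{thm_fc}
For almost every $f$, all nondegenerate data and all $\Gamma,M\ge1$:
\begin{enumerate}
\item Let $m\Gamma\le2d$, and let $Q_h$ be any models of degree at most $M$ whose coefficients stay bounded as $h\to0$. On no interval $[0,t_0]$ with $t_0>0$ do their forecasts converge to the true signal for all initial states in the support of $\mu$.
\item Let $m\Gamma>2d$, let $r$ be an integer with $1\le r\le\sigma M-c$, where $c$ is as in Theorem~\ref{thm_train}, and let $\Omega\subset\RR^d$ be compact. There are constants $A,\Lambda>0$, with $\Lambda$ independent of $M$ and $r$, such that for small $h$ the forecasts of \eqref{eq_ridge} obey
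\begin{equation}
|\hat y(t)-y(t)|\le A\,h^re^{\Lambda t}.
\label{eq_fc}
\end{equation}
This holds along every solution that stays in $\Omega$ for $t\ge0$, at all sampling times $t\ge0$ for which the right-hand side is at most $1$.
\end{enumerate}
\end{theorem}

In the second case, the time needed for the forecast error to exceed a fixed tolerance is therefore
$T_{\mathrm{fch}}\ge(r/\Lambda)\ln(1/h)-\Oc(1)$.

\section{Examples}

The arguments also apply to individual systems. We give two that can be checked by hand.

\subsection{A planar system with a non-real ghost pair}

Consider $\dot y=s^2+1$, $\dot s=y+s$, with $s$ hidden. Then
\begin{equation}
Ly=s^2+1,\qquad L^2y=2ys+2s^2,\qquad L^3y=2(s^3+s)+2y^2+6ys+4s^2 .
\end{equation}
For $\Gamma=4$, the map $J$ equals $(y,s^2,ys,s^3+s)$ up to a polynomial change of coordinates in the target. It embeds the whole real plane, since $s=(s^3+s)/(s^2+1)$. However, it identifies the states $(0,\pm\mathrm i)$. The four tangent vectors $(1,0,\pm\mathrm i,0)$ and $(0,\pm2\mathrm i,0,-2)$ at their common image are independent, and $L^4y=-4s+(\text{a polynomial in }J)$. These states thus form a ghost pair. By Proposition~\ref{prop_ghost} below, $\etr\asymp h^4$ for every $M$.

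With five taps, the formula for $L^4y$ expresses $s$ as a polynomial in the derivatives. Every order in $h$ is then attained for large $M$ [see Eq.~\eqref{eq_step1}].

\subsection{The Lorenz-63 system}

The restriction to almost every $f$ cannot be dropped. Consider
\begin{equation}
\dot x_1=10(x_2-x_1),\qquad \dot x_2=x_1(28-x_3)-x_2,\qquad \dot x_3=x_1x_2-\tfrac83x_3 .
\end{equation}

\begin{proposition}
\label{prop_lorenz}
If $y=x_1$ or $y=x_2$ and the data are nondegenerate, then $\etr\asymp h^\Gamma$ for all $\Gamma,M\ge1$.
\end{proposition}

The cause is the invariant $x_3$-axis, on which the signal vanishes identically (Appendix~\ref{app_lower}).

\section{Summary}

We have extended the scaling theory of Ref.~\cite{Gross} to noise-free partial observations of polynomial systems. For almost every vector field of a given degree $p\ge2$, and for nondegenerate data, there are two regimes. Up to $\lfloor2d/m\rfloor$ taps, no monomial degree improves on the exponent of linear extrapolation. With one more tap, the state is a polynomial in the observed derivatives, the exponent grows at least linearly with the degree, and regularized forecasts of any prescribed order can be learned.

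Several questions remain. Above the threshold we have bounded the exponent but not computed it, and $c$ is not explicit. Below it, the constant in the lower bound depends on $M$ and can be small. In the planar example it tends to zero as $M\to\infty$, by the Weierstrass theorem. Our results thus do not exclude good accuracy with fewer taps at a fixed $h$. Nor do they exclude convergent forecasts there with unbounded coefficients in \eqref{eq_Q}. Finally, the rate $\Lambda$ in \eqref{eq_fc} may exceed the largest Lyapunov exponent.

\appendix

\section{Lower bounds on the training error}
\label{app_lower}

\subsection{From the data to complex states}

The features become linearly dependent as $h\to0$, so the optimal weights may diverge. The next lemma is insensitive to this. Its proof is the elimination familiar from flat limits in interpolation theory \cite{dBR}.

\begin{lemma}
\label{lem_norm}
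Fix a real $f$, integers $\Gamma,M$, nondegenerate data and a closed ball $B\subset\CC^d$. There is $c_B>0$ such that, for small $h>0$ and every real $Q$ of degree at most $M$,
\[
\|T_h-Q\circ J_h\|_{L^2(\mu_h)}\ge c_B\sup_B|T_h-Q\circ J_h| .
\]
\end{lemma}

\begin{proof}
Enlarge $B$ so that it contains the data. Each component of the residual lies in the real span $V_h$ of the components of $T_h$ and the monomials of degree at most $M$ in $J_h$. Gram determinants of these functions for the inner product $\operatorname{Re}\int_Bg\,\overline{g'}$ are real-analytic in $h$. Choose a maximal subfamily $g_1,\dots,g_l$ whose determinant is not identically zero. It is a basis of $V_h$ for small $h>0$.

Suppose that $\sum_ia_ig_i(\cdot,0)=0$ with real $a_i$ and, say, $a_1=1$. Replace $g_1$ by $h^{-1}\sum_ia_ig_i$. This function is again holomorphic, with polynomial Taylor coefficients in $h$. The span is unchanged for $h>0$, and the determinant is divided by $h^2$. After finitely many replacements, the $g_i(\cdot,0)$ are therefore linearly independent polynomials. By nondegeneracy, the Gram matrices of the $g_i(\cdot,h)$ in $L^2(\mu_h)$ then converge to a positive definite matrix. Since the $g_i$ are uniformly bounded on $B$, the claim follows.
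\end{proof}

\begin{proposition}
\label{prop_ghost}
If a real $f$ has a ghost pair for $\Gamma$ taps, then $\etr\asymp h^\Gamma$ for all $M\ge1$ and all nondegenerate data.
\end{proposition}

\begin{proof}
By the implicit function theorem there are $(a_h,b_h)\to(a,b)$ with $J_h(a_h)=J_h(b_h)$. For every $Q$, the values of $T_h-Q\circ J_h$ at $a_h$ and $b_h$ differ by $T_h(a_h)-T_h(b_h)$, which tends to $D_\Gamma(a,b)\ne0$. Apply Lemma~\ref{lem_norm} and Eq.~\eqref{eq_Q}.
\end{proof}

\subsection{Existence of ghost pairs}

We prove Theorem~\ref{thm_alg}(1). Together with Proposition~\ref{prop_ghost}, it gives Theorem~\ref{thm_train}(1). The set of $f\in\Fc$ with a ghost pair is constructible, and it is open in the Euclidean topology by the implicit function theorem. If it is nonempty, it therefore contains the complement of a proper algebraic subset.

Let $s$ be a hidden coordinate and $e=\partial_s$ its unit vector. For matrices $H,H'$ with $(H+H')e=0$, the quadratic field
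\[
f(x)=Hx+s\,(H'-H)\big(x-\tfrac12se\big)
\]
has equilibria at $0$ and $e$, with Jacobians $H$ and $H'$. At $(0,e)$ all $D_k$ vanish, and $\mathrm dD_k=(CH^k,-CH'^k)$. We choose $H,H'$ such that
\begin{equation}
\operatorname{rank}\,\mathrm d(D_0,\dots,D_{\Gamma-1})=m\Gamma,\qquad
\operatorname{rank}\,\mathrm d(D_0,\dots,D_{2d-1})=2d .
\label{eq_ranks}
\end{equation}
It is enough to do this for $\Gamma=\lfloor2d/m\rfloor\ge2$.

Suppose first that $2d\ne3m$. Put $n_j=\Gamma$ for $2\le j\le m$ and $n_1=2d-(m-1)\Gamma$, so that $n_1\ge\max(\Gamma,4)$. Split $n_j=\alpha_j+\beta_j$ with $|\alpha_j-\beta_j|\le1$ and $\sum\alpha_j=\sum\beta_j=d$. Let $H$ describe the equations $y_j^{(\alpha_j)}=0$, and $H'$ the equations $y_j^{(\beta_j)}=y_j$, with the intermediate derivatives as hidden coordinates. Label these so that $s=\dot y_1$ for $H$ and $s=-\dot y_1$ for $H'$. Then $(H+H')e=0$. The difference of the two $j$th outputs ranges over all solutions of $\partial_t^{\alpha_j}(\partial_t^{\beta_j}-1)y=0$, independently for each $j$. Its derivatives of order less than $n_j$ are thus independent, which gives \eqref{eq_ranks}.

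If $2d=3m$, take $m/2$ copies of the blocks $(\dot y_1,\dot y_2,\dot s)=(s,y_1,0)$ for $H$ and $(-s,0,y_2)$ for $H'$. Their output derivatives up to order two are $(y_1,y_2;s,y_1;0,s)$ and $(y_1',y_2';-s',0;-y_2',0)$. These agree only if both states vanish, which again gives \eqref{eq_ranks}.

Having equilibria at two given points imposes $2d$ independent linear conditions on $f$, while pairs with equal outputs depend on $2d-m$ parameters. We may therefore perturb $f$ slightly so that no two distinct equilibria have equal outputs. Near $(0,e)$, the ranks \eqref{eq_ranks} persist, and $\Sigma=\{D_0=\dots=D_{\Gamma-1}=0\}$ is a nonempty manifold. The vector field $F=(f(a),f(b))$ satisfies $FD_k=D_{k+1}$. If $D_\Gamma$ vanished on $\Sigma$, then $F$ would be tangent to $\Sigma$, and all $D_k$ would vanish there. The second rank condition would force $F=0$ on $\Sigma$, which we have excluded. Hence $\Sigma$ contains a ghost pair. \qed

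\subsection{Quadratic fields and complex poles}

We prove Theorem~\ref{thm_train}(3). The pairs $(f,a)$ with $a\ne0$ and $f^{(2)}(a)=-a$ form an irreducible variety of dimension $\dim\Fc$. At $f=(x_1^2,\dots,x_d^2)$, $a=-(1,\dots,1)$, the matrix $K=I+\mathrm df^{(2)}(a)$ equals $-I$, so the projection to $\Fc$ is locally invertible there. Each condition $a_1=0$ or $\det(K-kI)=0$, $k\ge1$, defines a proper subvariety. Almost every $f$ therefore admits an $a$ that satisfies none of them.

The substitution $x=\xi/t$ gives $t\dot\xi=\xi+t^2f(\xi/t)$. Its right-hand side vanishes at $(\xi,t)=(a,0)$, where its Jacobian in $\xi$ is $K$. Since no eigenvalue of $K$ is a positive integer, the Briot--Bouquet theorem \cite{IKSY} provides a holomorphic solution with $\xi(0)=a$. Thus $x(t)$ has a simple pole at $0$.

Let $R(t)$ be the first component of the residual in \eqref{eq_train}, evaluated at $x(t)$ on a small fixed circle $|t|=t_0$. Multiplication by $\prod_{j<\Gamma}(t-jh)^M$ removes the poles of all features, but not the pole of the target at $t=-h$. Hence, for small $h$ and every model,
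\[
\Big|\frac1{2\pi}\oint R(t)\prod_{j=0}^{\Gamma-1}(t-jh)^M\,dt\Big|=|a_1|\,(\Gamma!\,h^\Gamma)^M .
\]
The residual is thus at least a constant times $h^{\Gamma M}$ somewhere on a fixed compact set, and Lemma~\ref{lem_norm} applies. \qed

\subsection{The Lorenz-63 system}

We prove Proposition~\ref{prop_lorenz}. On the $x_3$-axis $J_h=0$, so the differential of the residual there is $\mathrm dT_h-\sum_k\partial_kQ(0)\,\mathrm dJ_{h,k}$. On a segment of the axis, these $\Gamma+1$ one-forms converge uniformly to $\mathrm d(L^ky)$, $0\le k\le\Gamma$.

To compute the limits we may drop the term $x_1x_2$ from $\dot x_3$. Give $x_1,x_2,x_3$ the weights $0,1,2$. The only part of $L$ that raises the weight is $10x_2\partial_1-x_1x_3\partial_2$. It raises it by one, and none of its powers annihilates $x_1$ or $x_2$. The limiting forms thus have distinct top weights and are linearly independent. Consequently the supremum of the differential of the residual on the segment is bounded below, uniformly in $Q$ and small $h$. Cauchy's estimate and Lemma~\ref{lem_norm} complete the proof. \qed

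\section{The derivative map above the threshold}
\label{app_embed}

In this appendix $m\Gamma>2d$, and hence $\Gamma\ge3$. Let $\mathcal V$ be the set of $v\in\ker C$ with at least one coordinate equal to $1$. Define the polynomials
\begin{equation}
E_{ik}(f,x,v,\delta)=\frac{L^ky_i(x+\delta v)-L^ky_i(x-\delta v)}{2\delta},
\label{eq_E}
\end{equation}
which are directional derivatives at $\delta=0$. The map $J$ fails to be an injective immersion exactly when all $E_{ik}$ with $1\le i\le m$ and $1\le k<\Gamma$ vanish at some $(x,v,\delta)\in\CC^d\times\mathcal V\times\CC$.

For $p\ge3$ let $\mathcal U=\Fc$. For $p=2$ let $\mathcal U$ consist of the fields with $f^{(2)}(v)\notin\CC v$ for all $v\in\mathcal V$. This is a nonempty Zariski-open set, because $f^{(2)}(v)\in\CC v$ imposes $d-1$ linear conditions for each $[v]\in\mathbb P^{d-m-1}$.

\begin{proposition}
\label{prop_dim}
The common zero set $\mathcal Z\subset\mathcal U\times\CC^d\times\mathcal V\times\CC$ of the $E_{ik}$ with $k<\Gamma$ has dimension less than $\dim\Fc$.
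\end{proposition}

The proof occupies the next three subsections.

\subsection{Reduction to three base points}

Affine maps whose linear part preserves $\ker C$ act transitively on the pairs $(x,v)$, which depend on $2d-m-1$ parameters. We therefore fix $x=0$ and $v=\partial_s$, and let $\mathcal Y\subset\Fc\times\CC$ be an irreducible component of the zero set in $(f,\delta)$ that meets $\mathcal U\times\CC$. It suffices to prove
\begin{equation}
\operatorname{codim}\mathcal Y\ge n:=2d-m+1 .
\label{eq_codim}
\end{equation}

Every connected group of symmetries of the zero set preserves $\mathcal Y$. For $p\ge3$ we use $(f,\delta)\mapsto(\tau^{p+1}f(\cdot/\tau),\tau\delta)$ and let $\tau\to0$. For $p=2$ we stretch $s$ and $\delta$ by $\tau$ and multiply the field by $\tau^2$. As $\tau\to0$, only the $s^2$-terms of the components other than $\dot s$ survive, and these are not all zero if $f\in\mathcal U$. We then apply a linear map that fixes $\partial_s$ and preserves $\ker C$. Write $\psi_i$ for the coefficient of $s^2$ in $\dot y_i$. We find that $\mathcal Y$ contains a \emph{base point} $(f_0,0)$ of one of three types:
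\begin{enumerate}
\item[(a)] $p\ge3$ and $f_0=0$;
\item[(b)] $p=2$ and $f_0=s^2\partial_{y_1}$;
\item[(c)] $p=2$ and $f_0=s^2\partial_u$, where $u$ is a second hidden coordinate, and all $\psi_i$ vanish on $\mathcal Y$.
\end{enumerate}

Call $N$ polynomials \emph{regular} at a point if they vanish there and their zero set has codimension $N$ there. We use three standard facts of dimension theory \cite{Eisenbud}. A subfamily of a regular family is regular. A family is regular if its pullback by some polynomial map is regular at a preimage of the point. Finally, if a family depends polynomially on $\tau$, vanishes at the point for all $\tau$, and is regular for $\tau=0$, then it is regular for small $\tau$.

We say that $(N_1,\dots,N_m)$ is \emph{attained} if the $E_{ik}$ with $1\le k\le N_i$, together with $\psi_1,\dots,\psi_m$ in type~(c), are regular at the base point.

\subsection{Systems with two or three variables}

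For a function $g$ of the state, let $\bar g(t)$ be the mean of its values along the solutions starting at $\pm\delta\partial_s$, and let $\langle g\rangle(t)$ be their difference divided by $2\delta$. Then $E_{ik}$ is the $k$th derivative of $\langle y_i\rangle$ at $t=0$. Put $S=\langle s\rangle$, so that $S(0)=1$.

\begin{lemma}
\label{lem_base}
Let $m=1$. For $d=2$, the value $N_1=4$ is attained in types (a) and (b). For $d=3$, the value $N_1=5$ is attained in type (c).
\end{lemma}

\begin{proof}
We pull back to fields in which the hidden variables evolve on their own and
\[
\dot y=\phi_0/\tau+\tau b\,ys+\phi_1s+F,
\]
where $F$ depends only on the hidden variables. With $\theta=\tau y$ and $Y=\langle y\rangle$,
\[
\dot\theta=\phi_0+\tau(b\theta s+\phi_1s+F),\qquad
\dot Y=b\bar\theta S+\tau b\bar sY+\phi_1S+\langle F\rangle .
\]
The $E_{1k}$ are thus polynomial in $\tau$, and we may put $\tau=0$. Then
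\[
\dot Y/S=\phi_1+b\phi_0t+R(t),\qquad R=\langle F\rangle/S .
\]
The first two equations prescribe $\phi_1$ and $b\phi_0$, and so contribute codimension two for any values of the other parameters. It remains to show that the derivatives of $R$ at $0$ of orders $2,\dots,N_1-1$ cut out codimension $N_1-2$. Primes below denote these derivatives.

\emph{Type (a).} Take $F=\phi_2s^2+\phi_3s^3$ and $\dot s=g+\lambda s$. Then $R=2\phi_2\bar s+\phi_3(3\bar s^2+\delta^2S^2)$ with $S=e^{\lambda t}$, and
\[
R''=2\phi_2g\lambda+\phi_3(6g^2+4\delta^2\lambda^2),\qquad
R'''-\lambda R''=4\phi_3\lambda(3g^2+\delta^2\lambda^2).
\]
These polynomials have no common factor.

\emph{Type (b).} Take $F=s^2$ and $\dot s=g+\lambda s+qs^2$. Then $R=2\bar s$, where
$\dot{\bar s}=g+\lambda\bar s+q(\bar s^2+\delta^2S^2)$ and $\dot S=(\lambda+2q\bar s)S$. With $\zeta=g+3q\delta^2$,
\[
\bar s''=\lambda\zeta,\qquad \bar s'''=\big(\lambda^2+2q(g+q\delta^2)\big)\zeta+4q\delta^2\lambda^2 .
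\]
Again there is no common factor.

\emph{Type (c).} Take $\delta=0$ and
\[
F=\psi_1s^2+a_0u+a_1us+\tfrac12a_2u^2,\qquad \dot s=g,\qquad \dot u=c_0+c_1s+s^2+\lambda u .
\]
Since $\psi_1$ is one of the equations, we set it to zero. The function $U=\langle u\rangle$ solves $\dot U=c_1+2gt+\lambda U$ with $U(0)=0$, and $R=a_0U+a_1(\bar u+gtU)+a_2\bar uU$. Put $U_2=2g+\lambda c_1$. The vector $(R'',\,R'''-\lambda R'',\,R''''-\lambda R''')$ is the image of $(a_0,a_1,a_2)$ under
\[
\begin{pmatrix}
U_2&\lambda c_0+3gc_1&2c_0c_1\\
0&g(U_2+6g)&4\lambda c_0c_1+3g(2c_0+c_1^2)\\
0&g\lambda U_2&8\lambda^2c_0c_1+7\lambda g(2c_0+c_1^2)+20g^2c_1
\end{pmatrix}.
\]
The zero set has codimension three if, for $j=1,2,3$, the matrix has corank $j$ only in codimension at least $j$ in $(g,\lambda,c_0,c_1)$. Its determinant at $\lambda=0$ is $320g^5c_1$, which settles $j=1$. For $j=2,3$ there are three cases.
\begin{itemize}
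\item If $gU_2\ne0$, the two lower entries of the second column do not both vanish, so the rank is at least two.
\item If $g\ne0$ and $U_2=0$, then $\lambda c_1\ne0$, the central entry is $6g^2$, and the lower right minor is $6g^2\lambda^2c_1(c_0+\frac32c_1^2)$. The rank is positive, and it equals one only in codimension two.
\item If $g=0$, the rank is two unless $\lambda c_0c_1=0$. It is zero only if two of $\lambda,c_0,c_1$ vanish.
\end{itemize}
This proves the required bounds.
\end{proof}

\subsection{Adding variables}

\begin{lemma}
\label{lem_add}
Suppose that $(N_1,\dots,N_m)$, with all $N_i\ge1$, is attained in dimension $d$. Then the following are attained in dimension $d+1$, in the same type: the tuple $(N_1,\dots,N_m,2)$ with one more output, and the tuple in which any one $N_i$ is increased by two.
\end{lemma}

\begin{proof}
For a new output $y$ take $\dot y=\phi_0+\phi_1s+\psi s^2+bys$, and leave the other components unchanged. Its first equation is $\phi_1$, and its second is $b\phi_0$ modulo $(\phi_1,\psi)$. Together with $\psi$ they add codimension three. In types (a) and (b) we then omit $\psi$.

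For a new hidden variable take $\dot w=\chi(w)=\chi_0+\chi_1w+\chi_2w^2$. Use $w-s$ as the new hidden coordinate, and replace the $i$th output by $y_i+\epsilon(w-s)$. The two solutions now start with $w=s=\pm\delta$, and $(f,\chi,\delta)=(f_0,0,0)$ gives the new base point. The equations of the $i$th output become
\[
E_{ik}-\epsilon S^{(k)}(0)+\epsilon B_k(\chi,\delta),
\]
where $B_k$, the $k$th derivative of $\langle w\rangle$ at $0$, is homogeneous of degree $k$ in $\chi$. Likewise $\psi_i$ becomes $\psi_i+\epsilon(\chi_2-q)$, where $q$ is the coefficient of $s^2$ in $\dot s$.

Write $N=N_i$, put $\epsilon=\tau^{2N+1}$, and replace $\chi$ by $\tau^{-2}\chi$. Multiply the equations with $k=N+1,N+2$ by $\tau^{2k-2N-1}$. The family is now polynomial in $\tau$. At $\tau=0$ it consists of the old family together with $B_{N+1}$ and $B_{N+2}$. By the fiber dimension inequality for the projection to $(f,\delta)$, it suffices to show that $B_{N+1}(\chi,0)=B_{N+2}(\chi,0)=0$ has dimension at most one in $\CC^3$.

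Here $B_k(\chi,0)$ is the derivative of $(\chi\partial_w)^kw$ at $w=0$. If $\chi_2=0$, it equals $\chi_1^k$, which leaves the line of constant $\chi$. If $\chi_2\ne0$ and $\chi$ has a double root, it equals $(k+1)!\,(\chi_1/2)^k$, which leaves the line $\CC w^2$. Otherwise an affine change of $w$ and a rescaling of time give $\dot\xi=\xi^2-1$. Then $B_k$ is a nonzero multiple of $\Pi_k'(\xi_0)$, where $\xi_0$ is the initial point, $\Pi_0=\xi$ and $\Pi_{k+1}=(\xi^2-1)\Pi_k'$. By induction and Rolle's theorem, $\Pi_k$ has degree $k+1$ and $k+1$ simple zeros in $[-1,1]$. A common zero of $\Pi_k'$ and $\Pi_{k+1}'$ would be a double zero of $\Pi_{k+1}$, so there is none.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_dim}]
Start from Lemma~\ref{lem_base} and add $m-1$ outputs. Then add the remaining hidden variables one at a time, attaching each to an output with $N_i<\Gamma-1$ whenever there is one. This gives a regular family of $2d$ polynomials in types (a) and (b), and of $2d-1+m$ in type (c). Discard the $E_{ik}$ with $k\ge\Gamma$. The rest vanish on $\mathcal Y$, so \eqref{eq_codim} follows if at least $n$ remain.

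If all $N_i\ge\Gamma-1$, as is automatic for $\Gamma=3$, then at least $m(\Gamma-1)\ge n$ remain. Otherwise some output loses no equation, and no $N_i$ has been raised above $\Gamma$. If $\Gamma\ge5$, or if $\Gamma=4$ in type (a) or (b), then all $N_i\le\Gamma$. At most $m-1$ equations are lost, and at least $n$ remain. If $\Gamma=4$ in type (c), then $m\ge2$. At most $2+(m-2)$ equations are lost, and at least $2d-1\ge n$ remain.
\end{proof}

\subsection{Polynomial reconstruction of the state}

Put $k_0=\lceil d/m\rceil$ and $\omega_k=1+k(p-1)$, so that $\deg L^ky\le\omega_k$.

\begin{lemma}
\label{lem_finite}
For $f$ outside a proper algebraic subset of $\Fc$, the forms $L^k_{f^{(p)}}y_i$ with $1\le i\le m$ and $\Gamma-k_0\le k<\Gamma$ have no common zero in $\CC^d\setminus\{0\}$.
\end{lemma}

\begin{proof}
The condition is Zariski open, so one example suffices. Split linear coordinates $\xi_1,\dots,\xi_d$ into $m$ nonempty groups $I_i$ of size at most $k_0$, and take $y_i=\sum_{j\in I_i}2^j\xi_j$ and $\dot\xi_j=\xi_j^p$. Then $L^ky_i$ is a nonzero multiple of $\sum_{j\in I_i}2^j\xi_j(\xi_j^{p-1})^k$. At a common zero, the Vandermonde determinant gives $\sum2^j\xi_j=0$, summed over the $j\in I_i$ that share any one nonzero value of $\xi_j^{p-1}$. These $\xi_j$ have equal modulus, so the term of largest index outweighs the others. Hence no nonzero value occurs.
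\end{proof}

By Lemma~\ref{lem_finite}, the leading forms of the components of $J$ generate an ideal containing all forms of high degree. Thus $\CC[x]$ is a finite module over $\CC[J]$. By Proposition~\ref{prop_dim}, $J$ is an injective immersion for $f$ outside a proper algebraic subset. A finite morphism that is injective on points and on tangent vectors is a closed embedding \cite[Theorem~14.9]{Harris}, so $\CC[J]=\CC[x]$. For real $f$ we take real parts of the coefficients of $G$. This proves Theorem~\ref{thm_alg}(2). \qed

\section{Approximation above the threshold}
\label{app_upper}

We continue to assume $m\Gamma>2d$, and write $h=\eta^{p-1}$.

\begin{proposition}
\label{prop_approx}
For almost every $f$ there are a constant $c_0$ and a polynomial $Q_0$ with the following property. For every integer $r\ge1$ there is a real polynomial $Q^{[r]}(z,\eta)$, of degree at most $r/\sigma+c_0$ in $z$, such that $Q^{[r]}(z,0)=Q_0(z)$ and
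\[
T_h-Q^{[r]}(J_h,\eta)=\Oc(h^r)\quad\text{uniformly on compact sets.}
\]
\end{proposition}

Theorem~\ref{thm_train}(2) follows from \eqref{eq_Q} with $c=\sigma c_0+1$. Indeed, take $r=\lfloor\sigma(M-c_0)\rfloor$ if this is positive, and $Q=0$ otherwise.

\subsection{The rescaled delay map}

In the variable $X=\eta x$, a time step $h$ for $f$ becomes a unit step for $f_\eta(X)=\eta^pf(X/\eta)$. This field is polynomial in $(X,\eta)$ and equals $f^{(p)}$ at $\eta=0$. Let $Z_k(X,\eta)$ be the $k$th backward difference, with unit step, of $CX$ along its flow, and let $Z=(Z_0,\dots,Z_{\Gamma-1})$. These functions are holomorphic near the origin, and
\begin{equation}
Z_k(\eta x,\eta)=\eta^{\omega_k}J_{h,k}(x).
\label{eq_scale}
\end{equation}
In the same way, $\eta^{\omega_\Gamma}T_h$ is holomorphic in $(X,\eta)$ near the origin.

The \emph{order} of a series in $(X,\eta)$ is its lowest total degree, and its \emph{initial form} is the part of that degree. By \eqref{eq_scale}, $Z_k$ starts in degree $\omega_k$ with $L^k_{f_\eta}y$. Let $\mathcal R$ be the ring of real convergent series in $(X,\eta)$. Let $\mathcal A\subset\mathcal R$ be the subring of real convergent series in $(Z,\eta)$.

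\begin{lemma}
\label{lem_cond}
For almost every $f$ there is an integer $b_0\ge0$ with $\eta^{b_0}\mathcal R\subset\mathcal A$.
\end{lemma}

\begin{proof}
We first claim that, for almost every $f$, there are $\epsilon>0$ and positive $\eta_j\to0$ such that each $Z(\cdot,\eta_j)$ is an injective immersion on $|X|<\epsilon$.

Fix a real homogeneous $f_*\in\mathcal U$ of degree $p$. Replace the derivatives in \eqref{eq_E} by the components of $J_\tau$. This defines a holomorphic family of analytic sets $\mathcal Z_\tau$ with $\mathcal Z_0=\mathcal Z$. Pairs of points and tangent directions in the closed unit ball are represented by a compact set of $(x,v,\delta)$. By Proposition~\ref{prop_dim} and upper semicontinuity of fiber dimension, there are $\tau>0$ and an open neighborhood $\mathcal N$ of $f_*$ such that $\mathcal Z_\tau$ has dimension less than $\dim\Fc$ over $\mathcal N$, near this compact set. Its projection to $\Fc$ lies in countably many complex submanifolds of positive codimension \cite{Chirka}, which meet the real fields in a null set. So $J_\tau$ is an injective immersion on the unit ball for almost every field in $\mathcal N$.

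If $f^{(p)}\in\mathcal N$, then $f_{1/j}\in\mathcal N$ for all large integers $j$. Each map $f\mapsto f_{1/j}$ is a linear automorphism, so for almost every such $f$ these fields avoid the null set. Apply \eqref{eq_scale} to $f_{1/j}$ with scale factor $\epsilon=\tau^{1/(p-1)}$. Since $(f_{1/j})_\epsilon=f_{\epsilon/j}$, this gives the claim with $\eta_j=\epsilon/j$. Countably many $\mathcal N$ cover all $f_*$.

By Lemma~\ref{lem_finite}, we may also assume that the origin is an isolated zero of $\Theta(X,\eta)=(Z,\eta)$. Choose a finite representative of this germ whose domain lies in $|X|<\epsilon$. The cokernel of the pullback of holomorphic functions by $\Theta$ is a coherent sheaf on the target \cite{GR}. Its stalk vanishes wherever the fiber is empty, or is a single point at which $\Theta$ is an immersion. Its support therefore misses the hyperplanes $\eta=\eta_j$.

A component of the support through the origin that is not contained in $\{\eta=0\}$ would meet every hyperplane with small constant $\eta$, by the open mapping theorem. So the germ of the support lies in $\{\eta=0\}$. By the analytic Nullstellensatz \cite{GR}, a power of $\eta$ annihilates the stalk at the origin. Taking real parts of coefficients completes the proof.
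\end{proof}

\subsection{Construction of the models}

We prove Proposition~\ref{prop_approx}, one component of $T_h$ at a time. Let $Z'$ collect the $Z_k$ with $\Gamma-k_0\le k<\Gamma$. Let $\mathcal B$ be the ring generated by $\eta$ and the components of the corresponding $L^k_{f_\eta}y$. By Lemma~\ref{lem_finite}, $\RR[X,\eta]$ is a finite $\mathcal B$-module. The initial forms of the elements of $\mathcal A$ span a graded submodule. It is thus generated by the initial forms of finitely many $A_1,\dots,A_l\in\mathcal A$, of orders $n_1,\dots,n_l$. Truncating their series, we may take the $A_i$ to be polynomials in $(Z,\eta)$. Fix an integer $N>\max_in_i$.

By Theorem~\ref{thm_alg}(2), every polynomial in $x$ is a polynomial in $J$. We can therefore cancel the leading coefficient in $h$ of a residual, and repeat this $N$ times. This gives a polynomial $Q^0(z,h)$ with
\begin{equation}
\rho:=T_h-Q^0(J_h,h)=\Oc(h^N).
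\label{eq_step1}
\end{equation}
This step uses only $\RR[J]=\RR[x]$ and works for every $N$. By \eqref{eq_scale} and Lemma~\ref{lem_cond}, there is an integer $b\ge0$ such that $\eta^b\rho$, written in $(X,\eta)$, belongs to $\mathcal A$. By \eqref{eq_step1}, its order is at least $b+N$.

Give $\eta$ weight $1$ and $Z_k$ weight $\omega_k$. If an element of $\mathcal A$ has order $\nu$, we can raise its order by subtracting a sum $\sum_iW_i(Z',\eta)A_i$, where each $W_i$ is a weighted homogeneous polynomial of weight $\nu-n_i$. Doing this finitely many times, we obtain polynomials $G_i$ such that
\[
\eta^b\rho-\sum_iG_i(Z',\eta)A_i(Z,\eta)\quad\text{has order at least } b+r(p-1).
\]
Every monomial of $G_i$ has weight greater than $b$, because $N>n_i$, and less than $b+r(p-1)$. Define
\[
Q^{[r]}(z,\eta)=Q^0(z,\eta^{p-1})+\eta^{-b}\sum_iG_iA_i\Big|_{Z_k=\eta^{\omega_k}z_k}.
\]
The lower bound on the weights shows that this is a polynomial which equals $Q_0(z):=Q^0(z,0)$ at $\eta=0$. At $X=\eta x$ with $x$ bounded, its residual is $\Oc(\eta^{r(p-1)})=\Oc(h^r)$. Finally, each variable in $Z'$ has weight at least $\omega_{\Gamma-k_0}=(p-1)\sigma$. The degree of $G_i$ in $Z'$ is thus at most $r/\sigma+b$. Since $b$, $Q^0$ and the $A_i$ do not depend on $r$, the degree bound follows. \qed

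\section{Autonomous forecasts}

We prove Theorem~\ref{thm_fc}. In difference coordinates, one step of the model \eqref{eq_Q} is
\begin{equation}
z_k\longmapsto\sum_{j=k}^{\Gamma-1}h^{j-k}z_j+h^{\Gamma-k}Q(z),\qquad 0\le k<\Gamma .
\label{eq_roll}
\end{equation}
The true sequence $J_h(x(nh))$ obeys the same recursion, with $T_h(x(nh))$ in place of $Q(z)$.

\subsection{Below the threshold}

Along a subsequence, $Q_h\to Q$. A ghost pair shows that the polynomial $Q\circ J-L^\Gamma y$ is not zero. By nondegeneracy, it is nonzero at some $x$ in the support of $\mu$. The recursion \eqref{eq_roll} is a consistent one-step method for
\[
\hat y^{(\Gamma)}=Q(\hat y,\dots,\hat y^{(\Gamma-1)}).
\]
Along the subsequence, the forecasts from $x$ therefore converge on a short interval to the solution of this equation with initial data $J(x)$. Its $\Gamma$th derivative at $t=0$ is $Q(J(x))\ne L^\Gamma y(x)$. It thus differs from the true signal on every interval $[0,t_0]$ with $t_0>0$.

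\subsection{Above the threshold}

Since $r\le\sigma M-c$, the model $Q^{[r+1]}(\cdot,\eta)$ of Proposition~\ref{prop_approx} has degree at most $M$. Its objective value in \eqref{eq_ridge} is $h^{2r}(\|Q_0\|_*^2+o(1))$. Hence, for small $h$,
\[
\|\hat Q_h\|_*\le\|Q_0\|_*+1,\qquad \|T_h-\hat Q_h\circ J_h\|_{L^2(\mu_h)}=\Oc(h^r).
\]
By Lemma~\ref{lem_norm}, the second bound also holds uniformly on $\Omega$. The Cauchy--Schwarz inequality gives $|Q(z)|\le\|Q\|_*e^{|z|^2/2}$ for complex $z$. By Cauchy's estimate, $\hat Q_h$ therefore has a Lipschitz constant independent of $M$, $r$ and small $h$ on a fixed ball containing the $2$-neighborhood of $J(\Omega)$.

Let $e_n$ be the distance between the forecast and the true difference vector after $n$ steps. Then $e_0=0$, and as long as $e_n\le1$, Eq.~\eqref{eq_roll} gives
\[
e_{n+1}\le(1+\Lambda h)e_n+A'h^{r+1},
\]
with $\Lambda>0$ independent of $M$ and $r$. By induction, $e_n\le(A'/\Lambda)h^re^{\Lambda nh}$ whenever the right-hand side is at most $1$. The component $z_0$ is the signal itself, which proves \eqref{eq_fc}. \qed

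\end{document}
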